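\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\xs}{\boldsymbol{x}^*}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\wm}{\widetilde{m}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opnorm}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\dist}{\mathrm{dist}}
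\newcommand{\Mean}{\textup{\texttt{MeanEstStab}}}
\newcommand{\CovEst}{\textup{\texttt{CovEst}}}

\title{A Short Analysis of Robust Gradient Descent for Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust mean estimators can protect gradient methods against heavy tails and adversarial contamination. Buna and Rebeschini showed that this remains true for the non-convex problem of phase retrieval, where robust gradient descent converges linearly down to a statistical error. Their proof combines local strong convexity with an exact computation of the covariance of the gradient. In this paper, we give a proof of about one page that needs neither. We write the noiseless part of each sample gradient as a symmetric matrix times the current error. Completing a square locates the spectrum of the mean of this matrix, and H\"older's inequality bounds the variance. The algorithm, step size and rate are unchanged, and the admissible relative error of the starting point grows from $1/9$ to $1/6$. The same argument covers noise with unknown mean, after a correction of the step size.
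\end{abstract}

\section{Introduction}

The mean of a high-dimensional distribution with finite covariance can now be estimated efficiently and at a nearly optimal rate, even when an adversary replaces a constant fraction of the sample \citep{dkp}. The gradient of a population risk is itself a mean, so such estimators can be placed inside gradient descent \citep{csx,hi,psbr}. The standard analysis of the resulting method asks for a strongly convex and smooth risk, together with a bound on the covariance of the sample gradient.

Phase retrieval, the recovery of $\xs\in\R^n$ from measurements $y\approx(\ba^\top\xs)^2$, has a non-convex risk. \citet{br}, henceforth BR, proved that a robust version of the Wirtinger Flow of \citet{cls} nevertheless succeeds. Their main theorem (Theorem 3.3 in BR) concerns the descent started near $\pm\xs$ and run with batches of order $n\log n$. It gives linear convergence down to a statistical error, with noise of finite variance and contamination of both covariates and responses. The proof verifies the two standard requirements in a ball around the signal. Later works either reuse this descent \citep{db} or extend the convexity-based analysis to other link functions \citep{dcb}.

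\subsection{Our contributions}

We derive the theorem of BR from one identity. With $\h=\x-\xs$ and noise $z$, the sample gradient at $\x$ is
\[
q\,\ba\ba^\top\h-z(\ba^\top\x)\ba,\qquad q=(\ba^\top\x)\bigl(\ba^\top(\x+\xs)\bigr).
\]
The first term has the form of a weighted least-squares gradient. This simplifies each part of the analysis (see Table~\ref{table}):
\begin{itemize}
\item \emph{Contraction.} The weight $q$ is a square minus a much smaller square, so $\E[q\ba\ba^\top]$ is well conditioned. As it is symmetric, contraction can be read off its eigenvalues. We use no Hessian and no result from convex optimisation.
\item \emph{Variance.} In each direction the first term is a product of four linear forms, one of which is $\ba^\top\h$. One application of H\"older's inequality replaces the computation of the covariance, which is the longest calculation in BR.
\item \emph{Staying near the signal.} The new error is at most a convex combination of the old error and the statistical error. This gives the invariance of the ball and the final bound together.
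\end{itemize}
The complete proof is in Subsections~\ref{proof:lemma} and~\ref{proof:main}. Its only external input is the guarantee of the general-purpose mean estimator that the algorithm calls, which BR also take as given. To cover the whole method for zero-mean noise, we include brief proofs of their two initialisation theorems as well.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}. Both use Proposition~\ref{prop:mean}.}
\label{table}
\smallskip
\small
\begin{tabular}{|l|p{6.6cm}|p{4.6cm}|}
\hline
Step & \citet{br} & This paper\\
\hline\hline
Mean gradient & Formulas for the gradient and Hessian; spectral bounds throughout a ball & A completed square\\
\hline
Contraction & Descent theorem for smooth, strongly convex functions & Norm of a symmetric matrix\\
\hline
Variance & Exact mixed Gaussian moments of order eight; covariance re-expanded in $\h$; trace and operator norm bounded separately & H\"older's inequality\\
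\hline
Iteration & Three estimates for invariance of the ball, then a separate final estimate & A convex combination\\
\hline
\end{tabular}
\end{table}

\subsection{Notation and organisation of the paper}

Vectors are bold, $\e_i$ is the $i$th basis vector, and $\norm{\cdot}$ and $\opnorm{\cdot}$ are the Euclidean and operator norms. The symbol $\preceq$ is the positive semi-definite order. For a random vector $\X$ we set
\[
s(\X)=\sup_{\norm{\bv}=1}\norm{\bv^\top\X}_{L^2},\qquad\text{so that}\quad \opnorm{\mathrm{Cov}(\X)}\le s(\X)^2 .
\]
In dimension one, the logarithm of the dimension is read as $1$. Numbered references to BR are to the arXiv version of October 2024.

Section~\ref{sec:setting} describes the model and the key lemma, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:conclusion} concludes. The Supplementary Material contains related work, the result for unknown mean, and all proofs.

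\section{Setting and main ideas}\label{sec:setting}

\subsection{Robust phase retrieval}

Fix a non-zero $\xs\in\R^n$. A clean observation is a pair $(\ba,y)$ with
\[
y=(\ba^\top\xs)^2+z,\qquad \ba\sim\mathcal N(\boldsymbol 0,I_n),
\]
where $z$ is independent of $\ba$ and has variance $\sigma^2<\infty$. A sample of size $m$ is \emph{$\varepsilon$-corrupted} if an adversary has inspected $m$ independent clean observations and replaced at most $\varepsilon m$ of them. The learner knows $\varepsilon$ and may request several batches. The clean observations of each batch are independent of everything that came before. The error of an estimate is $\dist(\x,\xs)=\min\{\norm{\x-\xs},\norm{\x+\xs}\}$. We measure the noise level by
\[
\nu=\max\{1,\sigma^2/\norm{\xs}^4\}.
\]

We use two elementary facts about $\ba$:
\begin{gather}
\norm{\bu}^2\norm{\bv}^2\le\E[(\ba^\top\bu)^2(\ba^\top\bv)^2]\le3\norm{\bu}^2\norm{\bv}^2,\label{G1}\\
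\E\prod_{i=1}^k(\ba^\top\bu_i)^2\le(2k-1)!!\prod_{i=1}^k\norm{\bu_i}^2.\label{G2}
\end{gather}
The first holds because the expectation equals $\norm{\bu}^2\norm{\bv}^2+2(\bu^\top\bv)^2$. The second is H\"older's inequality, since a standard normal variable has $2k$th moment $(2k-1)!!$.

\subsection{Zero mean noise}

Throughout this subsection, $\E z=0$.

\subsubsection{Factorising the gradient}

The gradient of the loss $((\ba^\top\x)^2-y)^2/4$ is
\begin{equation}\label{eq:p}
\p(\x)=\bigl((\ba^\top\x)^2-y\bigr)(\ba^\top\x)\ba .
\end{equation}
Without noise, $\p$ vanishes at $\xs$. If moments are computed first, this has to be recovered from cancellations among many terms. We instead extract the factor $\ba^\top(\x-\xs)$ before taking expectations. The result is all that the descent needs to know about the model.

\begin{lemma}\label{lemma:key}
Let $\norm{\xs}=1$ and $\x=\xs+\h$ with $\norm{\h}\le1/6$. Then
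\begin{enumerate}
\item[(i)] $\E\p(\x)=M\h$ for a symmetric matrix $M=M(\x)$ with $\frac32I_n\preceq M\preceq8I_n$;
\item[(ii)] $s(\p(\x))\le26\norm{\h}+3\sigma$.
\end{enumerate}
\end{lemma}

\subsubsection{Robust gradient descent}

The algorithm moves along an estimate of $\E\p(\x)$. As in BR, \Mean{} denotes any stability-based mean estimator, such as iterative filtering. For a universal constant $C_0\ge1$, put
\[
\rho_d(m,\delta,\varepsilon)=C_0\Bigl(\sqrt{d\log(d)/m}+\sqrt{\log(1/\delta)/m}+\sqrt\varepsilon\Bigr).
\]

\begin{proposition}[{\citealp[Proposition 1.5]{dkp}}]\label{prop:mean}
If $C_0$ is large enough, the following holds whenever $\rho_d(m,\delta,\varepsilon)\le1$. Given $\delta$, $\varepsilon$ and an $\varepsilon$-corrupted sample of size $m$ of a square-integrable $\X\in\R^d$, \Mean{} returns $\widehat{\boldsymbol\mu}$ with
\[
\norm{\widehat{\boldsymbol\mu}-\E\X}\le\rho_d(m,\delta,\varepsilon)\,s(\X)
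\]
with probability at least $1-\delta$.
\end{proposition}

We have weakened the cited bound by replacing the effective rank of $\mathrm{Cov}(\X)$ by $d$ and its operator norm by $s(\X)^2$.

\subsubsection{Spectral initialisation}

BR start the descent from the leading eigenvector of an estimate of either $\E[y\ba\ba^\top]$ or $\mathrm{Cov}(y\ba)$. The second option uses the following result, in which we again bound the effective rank by the dimension. It plays no part in Theorem~\ref{thm:main}.

\begin{proposition}[{\citealp[Theorem 1.3]{or}}]\label{prop:cov}
Let $\X\in\R^n$ be centred, with covariance $\Sigma\neq0$ and $\kappa=\sup_{\bv^\top\Sigma\bv=1}\norm{\bv^\top\X}_{L^4}<\infty$. Put $\rho'=C_0(\sqrt{n/m}+\sqrt{\log(1/\delta)/m}+\sqrt\varepsilon)$, with $C_0$ a large enough universal constant, and suppose $\kappa^2\rho'\le1$. Given $\delta$, $\varepsilon$ and an $\varepsilon$-corrupted sample of size $m$, an estimator \CovEst{} returns $\widehat\Sigma$ with $\opnorm{\widehat\Sigma-\Sigma}\le\kappa^2\opnorm{\Sigma}\rho'$ with probability at least $1-\delta$.
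\end{proposition}

\subsection{Unknown mean noise}

BR remove an unknown noise mean by pairing observations. For independent clean $(\ba,y)$ and $(\ba',y')$, let $\bb=(\ba+\ba')/\sqrt2$, $\bc=(\ba-\ba')/\sqrt2$ and $\upsilon=(y-y')/2$. Then $\bb$ and $\bc$ are independent standard normal vectors, and
\[
\upsilon=(\bb^\top\xs)(\bc^\top\xs)+\zeta,
\]
where $\zeta$ is independent of them, with mean zero and variance $\sigma^2/2$. The sample gradient becomes
\[
\widetilde\p(\x)=\bigl((\bb^\top\x)(\bc^\top\x)-\upsilon\bigr)\bigl((\bc^\top\x)\bb+(\bb^\top\x)\bc\bigr).
\]

\begin{lemma}\label{lemma:paired}
Whatever the mean of $z$, Lemma~\ref{lemma:key} holds for $\widetilde\p$, with the same constants.
\end{lemma}

\section{Main results}\label{sec:main}

We take $\E z=0$ in this section. Both procedures are those of BR, and the three theorems carry the same numbers as theirs.

\medskip
\noindent\begin{minipage}{\textwidth}
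\hrule\smallskip
\textbf{Procedure 1:} Spectral initialisation
\smallskip\hrule\smallskip
\textbf{Inputs:} $\delta\in(0,1)$, $\varepsilon$, and an $\varepsilon$-corrupted sample $(\ba_j,y_j)_{j\le m_0}$.

1. \emph{Either} let the $i$th column of $Y$ be the \Mean{} estimate from $(y_j(\ba_j^\top\e_i)\ba_j)_j$, for each $i\le n$, \emph{or} let $Y$ be the \CovEst{} estimate from $(y_j\ba_j)_j$.

2. Let $\widehat y$ be the \Mean{} estimate from $(y_j)_j$. The failure probability $\delta$ is shared equally among the calls in Steps 1 and 2.

3. Return $\x_0=\sqrt{\max\{\widehat y,0\}}\,\bu$, where $\bu$ is a unit eigenvector for the largest eigenvalue of $(Y+Y^\top)/2$.
\smallskip\hrule
\end{minipage}
\medskip

Below, $C_1$ is a sufficiently small and $C_2$ a sufficiently large positive universal constant.

\begin{theorem}[\Mean{} initialisation]\label{thm:init1}
Suppose that $\varepsilon\le C_1/(\nu n)$ and $m_0\ge C_2\nu\max\{n^2\log n,\,n\log(n/\delta)\}$. With probability at least $1-\delta$, the first option of Procedure 1 gives $\dist(\x_0,\xs)\le\norm{\xs}/9$.
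\end{theorem}

\begin{theorem}[\CovEst{} initialisation]\label{thm:init2}
Let $K_4^4=\E z^4<\infty$ and $\nu_4=\max\{1,K_4^4/\norm{\xs}^8\}$. If $\varepsilon\le C_1/\nu_4$ and $m_0\ge C_2\nu_4\max\{n,\log(1/\delta)\}$, then the second option has the same guarantee.
\end{theorem}

We now come to the descent and the main theorem.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Algorithm 2:} Robust gradient descent
\smallskip\hrule\smallskip
\textbf{Inputs:} $\x_0\in\R^n$, $\delta\in(0,1)$, $\varepsilon$, $T\in\mathbb N$.

1. Set $\eta=128/(981\norm{\x_0}^2)$.

2. For $t=0,\dots,T-1$: request a fresh $\varepsilon$-corrupted batch of size $\wm$; evaluate \eqref{eq:p} at $\x_t$ on each of its points; let $\g_t$ be the \Mean{} estimate from these vectors; set $\x_{t+1}=\x_t-\eta\g_t$.

3. Return $\x_T$.
\smallskip\hrule
\end{minipage}
\medskip

\begin{theorem}[Iterative scheme]\label{thm:main}
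Suppose that
\[
\dist(\x_0,\xs)\le\norm{\xs}/6,\qquad \varepsilon\le C_1/\nu,\qquad \wm\ge C_2\nu\max\{n\log n,\log(1/\delta)\}.
\]
With probability at least $1-T\delta$, the output of Algorithm 2 satisfies
\[
\frac{\dist(\x_T,\xs)}{\norm{\xs}}\le\frac16\exp\bigl(-\eta T\norm{\xs}^2\bigr)
+3C_0\frac{\sigma}{\norm{\xs}^2}\biggl(\sqrt{\frac{n\log n}{\wm}}+\sqrt{\frac{\log(1/\delta)}{\wm}}+\sqrt\varepsilon\biggr).
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
BR assume $\dist(\x_0,\xs)\le\norm{\xs}/9$. Their first term is $C_3\exp(-C_4\eta T\norm{\xs}^2(1-\sqrt\varepsilon))$, and their second is ours with $C_3$ in place of $3C_0$. Their bound therefore follows with $C_3=3C_0$ and $C_4=1$.
\end{remark}

\begin{remark}[Signal-to-noise ratio]\label{remark:snr}
BR write $\sigma^2/\norm{\xs}^4$ where we write $\nu$, and similarly for $\nu_4$, under the standing assumption that these ratios are constants. The two forms coincide when $\sigma\ge\norm{\xs}^2$ and otherwise differ by that constant. Their proof uses the hypotheses in our form, as it also requires $\varepsilon$ below a small constant and $\wm$ above a large multiple of $\max\{n\log n,\log(1/\delta)\}$. For constants that are uniform in $\sigma$, the maximum with $1$ cannot be removed (Subsection~\ref{proof:snr}).
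\end{remark}

\section{Conclusion}\label{sec:conclusion}

Near the signal, the phase retrieval gradient behaves like that of linear regression. Its mean is a well-conditioned symmetric matrix times the error, and its fluctuations are bounded by a multiple of the error plus the noise. Both properties can be read off one factorisation, and together they imply the convergence of robust gradient descent. The proof uses the covariates only through \eqref{G1} and \eqref{G2}, and the estimator only through Proposition~\ref{prop:mean}. An estimator with a smaller $\rho_n$ therefore improves the theorem with no change to the argument.

\newpage
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

\section{Related work}

\textbf{Robust gradient descent.} We take from \citet{psbr} the scheme of using fresh batches and absorbing into the contraction a gradient error that is affine in $\norm{\h}$. BR adapted it to phase retrieval, and the model, algorithms and theorems treated here are due to them. \citet{db} give a polynomial-time initialisation for constant contamination and keep Algorithm 2 for the descent. The closest later analysis is that of \citet{dcb}, for single-index models with a unit-norm signal. They also work with one-dimensional moments and H\"older's inequality. Their route is still through strong convexity and smoothness, obtained from the spectrum of the Hessian at the signal and a perturbation bound. It covers many link functions, but for the quadratic link their sufficient condition gives a radius below $1/30$, short of the $1/9$ in BR.

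\medskip\noindent
\textbf{Wirtinger Flow for phase retrieval.} Factoring the residual as a difference of squares is standard; see, for example, \citet{em}. \citet{cls} complete a square in the same polynomial as we do, to bound the inner product of the gradient with $\h$, and add a separate smoothness estimate. \citet{mwcc} obtain contraction by writing the gradient as a Hessian averaged along a segment, times $\h$. Our matrix $\E[q\ba\ba^\top]$ equals that average for the population risk, although we do not use this. Our contribution is to combine these devices at the level of a single observation, where the weight $q$ yields both spectral bounds and the variance bound.

This also avoids a numerical slip in Lemma 2.1 of BR, which asserts strong convexity with constant $4\norm{\xs}^2$. The Hessian at the signal is $2\norm{\xs}^2I_n+4\xs(\xs)^\top$, whose smallest eigenvalue is $2\norm{\xs}^2$ when $n\ge2$.

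\section{Unknown mean noise main result}

Modify Algorithm 2 as follows: request $2\wm$ observations at each step, pair the $j$th with the $(\wm+j)$th, and use $\widetilde\p$ in place of $\p$. Keep the step size.

\begin{theorem}[Iterative scheme]
Whatever the mean of $z$, Theorem~\ref{thm:main} holds for the modified algorithm, with $2\varepsilon$ in place of $\varepsilon$.
\end{theorem}

\begin{proof}
At most $2\varepsilon\wm$ of the $\wm$ pairs contain a replaced observation. The argument of Subsection~\ref{proof:main} then applies unchanged, with Lemma~\ref{lemma:paired} in place of Lemma~\ref{lemma:key}.
\end{proof}

This is the unknown-mean descent theorem of BR, except that they print the step size $1024/(1647\norm{\x_0}^2)$, which is too large. When $\norm{\x_0}=\norm{\xs}=1$, an exact gradient step maps $\lambda\xs$ to $(\lambda-2\eta(\lambda^3-\lambda))\xs$. With their step size the derivative at $\lambda=1$ is $1-4\eta<-1$, so the signal is a repelling fixed point.

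\section{Proofs for Section \ref{sec:setting}}

\subsection{Proof of Lemma \ref{lemma:key}}\label{proof:lemma}

\begin{proof}
Factoring the difference of squares in \eqref{eq:p} gives
\begin{equation}\label{eq:factor}
\p(\x)=q\,\ba\ba^\top\h-z(\ba^\top\x)\ba,\qquad q=(\ba^\top\x)\bigl(\ba^\top(\x+\xs)\bigr).
\end{equation}

\noindent\textbf{The mean:} The noise term is centred, so $\E\p(\x)=M\h$ with $M=\E[q\ba\ba^\top]$, which is symmetric. The identity $(\alpha+\beta)(2\alpha+\beta)=2(\alpha+\frac34\beta)^2-\frac18\beta^2$, with $\alpha=\ba^\top\xs$ and $\beta=\ba^\top\h$, shows that
\[
q=2(\ba^\top\bw)^2-\tfrac18(\ba^\top\h)^2,\qquad \bw=\xs+\tfrac34\h,\qquad \tfrac78\le\norm{\bw}\le\tfrac98 .
\]
For a unit vector $\bv$ we have $\bv^\top M\bv=\E[q(\ba^\top\bv)^2]$, so \eqref{G1} gives
\[
\tfrac32\le2\norm{\bw}^2-\tfrac38\norm{\h}^2\le\bv^\top M\bv\le6\norm{\bw}^2\le8 .
\]

\noindent\textbf{The variance:} Apply \eqref{G2} to the two terms of \eqref{eq:factor}, with $k=4$ and $k=2$ respectively. As $z$ is independent of $\ba$, $\norm{\x}\le7/6$ and $\norm{\x+\xs}\le13/6$,
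\[
\norm{\bv^\top\p(\x)}_{L^2}\le\sqrt{105}\,\norm{\x}\,\norm{\x+\xs}\,\norm{\h}+\sqrt3\,\sigma\norm{\x}\le26\norm{\h}+3\sigma .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lemma:paired}}

\begin{proof}
By independence of $\bb$, $\bc$ and $\zeta$,
\[
\E\widetilde\p(\x)=2\norm{\x}^2\x-2(\x^\top\xs)\xs=M\h,\qquad M=2(\x^\top\xs)I_n+2\x\x^\top .
\]
Since $5/6\le\x^\top\xs\le\norm{\x}\le7/6$, the eigenvalues of $M$ lie in $[5/3,91/18]\subset[3/2,8]$.

For a unit vector $\bv$,
\[
\bv^\top\widetilde\p(\x)=\bigl((\bb^\top\h)(\bc^\top\x)+(\bb^\top\xs)(\bc^\top\h)-\zeta\bigr)\bigl((\bc^\top\x)(\bb^\top\bv)+(\bb^\top\x)(\bc^\top\bv)\bigr).
\]
Each of the four products without $\zeta$ has two linear forms in $\bb$ and two in $\bc$. By \eqref{G1} and independence, its $L^2$ norm is at most three times the product of the four lengths. Hence
\[
s(\widetilde\p(\x))\le6\norm{\x}(\norm{\x}+1)\norm{\h}+\sqrt2\,\sigma\norm{\x}\le26\norm{\h}+3\sigma.\qedhere
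\]
\end{proof}

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Theorems \ref{thm:init1} and \ref{thm:init2}}

We follow the plan of BR, with \eqref{G2} in place of exact high moments and a comparison of quadratic forms in place of the Davis--Kahan theorem.

\begin{proof}
The guarantees of both estimators are homogeneous, so we may take $\norm{\xs}=1$.

\medskip\noindent\textbf{From the estimates to $\x_0$:} We have $\E y=1$ and $\E[y\ba]=\boldsymbol0$. For a unit vector $\bv$, splitting $\bv$ along and orthogonally to $\xs$ gives
\[
\E[y(\ba^\top\bv)^2]=1+2(\bv^\top\xs)^2,\qquad \E[y^2(\ba^\top\bv)^2]=3+\sigma^2+12(\bv^\top\xs)^2 .
\]
Under either option, therefore, $Y$ estimates a matrix $Y^*$ whose quadratic form on the unit sphere is a constant plus $\gamma(\bv^\top\xs)^2$, with $\gamma\ge2$. It suffices to show that
\begin{equation}\label{eq:goal}
\opnorm{Y-Y^*}\le\tau\quad\text{and}\quad|\widehat y-1|\le\tau,\qquad\text{where }\tau=1/200 .
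\end{equation}
Indeed, $\bu^\top Y\bu\ge(\xs)^\top Y\xs$ then implies $\gamma(1-(\bu^\top\xs)^2)\le2\tau$. Thus $\dist(\bu,\xs)^2=2(1-|\bu^\top\xs|)\le2\tau$. Also $|\sqrt{\widehat y}-1|\le\tau$, so $\dist(\x_0,\xs)\le\tau+\sqrt{2\tau}<1/9$.

\medskip\noindent\textbf{First option:} By \eqref{G2}, both $s(y(\ba^\top\e_i)\ba)\le\sqrt{105}+\sqrt3\sigma$ and $s(y)\le\sqrt3+\sigma$ are at most $12\sqrt\nu$. Apply Proposition~\ref{prop:mean} to the $n+1$ calls, and bound the operator norm by the Frobenius norm. With probability at least $1-\delta$, both errors in \eqref{eq:goal} are at most
\[
12\sqrt{\nu n}\,\rho_n\bigl(m_0,\delta/(n+1),\varepsilon\bigr).
\]
The hypotheses of Theorem~\ref{thm:init1} make this at most $\tau$, which also ensures that the proposition applies.

\medskip\noindent\textbf{Second option:} For a unit vector $\bv$, \eqref{G2} gives
\[
\norm{y\,\ba^\top\bv}_{L^4}\le(11!!)^{1/4}+3^{1/4}K_4\le12\nu_4^{1/4}.
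\]
The eigenvalues of $Y^*=\mathrm{Cov}(y\ba)$ lie in $[3+\sigma^2,15+\sigma^2]$. Hence $\kappa^2\le144\sqrt{\nu_4}/(3+\sigma^2)$, and $\kappa^2\le\kappa^2\opnorm{Y^*}\le720\sqrt{\nu_4}$. Moreover, $s(y)\le\sqrt3+K_4\le3\sqrt{\nu_4}$. Apply Propositions~\ref{prop:mean} and~\ref{prop:cov} with sample size $m_0$ and failure probability $\delta/2$ each. Both errors in \eqref{eq:goal} are then at most $720\sqrt{\nu_4}\,\rho'$. The hypotheses of Theorem~\ref{thm:init2} make this at most $\tau$, which again ensures that the propositions apply.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

\begin{proof}
Let $\rho=\rho_n(\wm,\delta,\varepsilon)$. Taking $C_2$ and $1/C_1$ at least $(156C_0)^2$ ensures that $\rho\sqrt\nu\le1/52$.

\medskip\noindent\textbf{The good event:} Conditionally on everything before batch $t$, the point $\x_t$ is fixed and \Mean{} receives an $\varepsilon$-corrupted sample of $\p(\x_t)$. By Proposition~\ref{prop:mean} and a union bound, with probability at least $1-T\delta$,
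\begin{equation}\label{eq:event}
\norm{\g_t-\E\p(\x_t)}\le\rho\,s(\p(\x_t))\qquad\text{for all }t<T,
\end{equation}
where $\E$ and $s$ are computed with $\x_t$ held fixed. We work on this event.

The update, \eqref{eq:event} and the claim are unchanged if we divide $\xs$ and $\x_t$ by $r=\norm{\xs}$, divide $y$ and $\sigma$ by $r^2$, divide $\g_t$ by $r^3$, and multiply $\eta$ by $r^2$. We may also change the sign of $\xs$. So assume that $\norm{\xs}=1$ and that $\h_t=\x_t-\xs$ has $\norm{\h_0}\le1/6$. Then $\norm{\x_0}\ge5/6$, and hence $\eta\le1/5$.

\medskip\noindent\textbf{The induction:} Suppose that $\norm{\h_t}\le1/6$, and take $M=M(\x_t)$ from Lemma~\ref{lemma:key}. Then
\[
\h_{t+1}=(I_n-\eta M)\h_t-\eta\bigl(\g_t-\E\p(\x_t)\bigr).
\]
The symmetric matrix $I_n-\eta M$ has eigenvalues in $[1-8\eta,1-\frac32\eta]$. As $\eta\le1/5$, its norm is at most $1-\frac32\eta$. Using \eqref{eq:event}, Lemma~\ref{lemma:key}(ii) and $26\rho\le1/2$,
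\[
\norm{\h_{t+1}}\le\bigl(1-\tfrac32\eta\bigr)\norm{\h_t}+\eta\rho\bigl(26\norm{\h_t}+3\sigma\bigr)\le(1-\eta)\norm{\h_t}+\eta\cdot3\sigma\rho .
\]
The right-hand side is a convex combination of $\norm{\h_t}\le1/6$ and $3\sigma\rho\le3/52$. Thus $\norm{\h_{t+1}}\le1/6$, and the recursion holds for every $t<T$. Iterating it gives
\[
\norm{\h_T}\le(1-\eta)^T\norm{\h_0}+3\sigma\rho\le\tfrac16e^{-\eta T}+3\sigma\rho .\qedhere
\]
\end{proof}

\subsection{Proof of the last claim in Remark \ref{remark:snr}}\label{proof:snr}

\begin{proof}
Suppose the bound of BR held with universal constants and with $\sigma^2/\norm{\xs}^4$ in place of $\nu$. For $\sigma=0$ we could then take $\wm=1$, $\delta=1/(4T)$, and $\varepsilon=1/4$ with an adversary who does nothing. Let $\x_0=\e_1$ and $\xs=\e_1+\bu$, with $\bu$ uniform on the sphere of radius $1/10$, so that $\norm{\x_0-\xs}\le\norm{\xs}/9$. For some $T$ independent of $n$, the bound would give $\dist(\x_T,\xs)\le1/20$ with probability at least $3/4$.

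Let $P$ be the orthogonal projection onto the span of the $T$ covariates, and put $\bu'=2P\bu-\bu$. Given the covariates, $\bu'$ has the same law as $\bu$, and the signals $\e_1+\bu$ and $\e_1+\bu'$ produce the same data. Since $\E\norm{P\bu}^2\le T/(100n)$, the quantity $\dist(\e_1+\bu,\e_1+\bu')=2\norm{\bu-P\bu}$ tends to $1/5$ in probability as $n\to\infty$. Once it exceeds $1/10$, no output is within $1/20$ of both signals. Every algorithm therefore succeeds with probability at most $1/2+o(1)$, a contradiction.
\end{proof}

\end{document}
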